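# Generalized Bayesian Additive Regression Trees on Step Functions: How Many Trees Does the Minimax Rate Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Bayesian additive regression trees (G-BART) model an exponential family response through a sum of $T$ trees. For a true step function with $K_0$ rectangular pieces, Saha (2023) gave a posterior concentration rate in terms of a tree complexity that can be far larger than $K_0$. We obtain rates in terms of $K_0$ itself. With $d\ge3$ relevant covariates, the squared rate is at most $K_0^{1+\kappa}/n$ up to logarithms, where $\kappa\lesssim T^{-1/(d-2)}$. Thus $(\log n)^{d-2}$ trees give a near-minimax rate on every rectangular partition, without knowledge of $K_0$. This holds for every design, for the original BART tree prior, and for the Poisson log link. We also prove that no fixed number of trees suffices when $d\ge3$. In dimension three, the worst-case exponent $\kappa$ lies between constant multiples of $1/(T\log^2(2T))$ and $1/T$, so $(\log n)^{1+o(1)}$ trees are necessary and sufficient. In higher dimensions, at least $(\log n)^{\lfloor d/2\rfloor-1-o(1)}$ trees are necessary.

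## 1 Introduction

Bayesian additive regression trees (BART; Chipman et al., 2010) estimate a regression function by adding up Bayesian trees of the kind introduced by Chipman et al. (1998) and Denison et al. (1998). The method has been extended from Gaussian responses to general likelihoods (Saha, 2023; Linero, 2025). The number of trees $T$ is usually fixed in advance.

Near-minimax posterior concentration for Hölder functions was established by Ročková and van der Pas (2020), and by Ročková and Saha (2019) for a modified branching prior. Van der Pas and Ročková (2017) treated step functions of one variable. Jeong and Ročková (2023) treated piecewise smooth functions whose pieces arise from recursive splits. Ji and Peng (2026) recently covered a single tree with Poisson responses.

Saha (2023, Theorem 4.1) considers exponential family responses and a function $f_0$ that is constant on each of $K_0$ boxes. The benchmark is the squared rate $K_0\log(n/K_0)/n$, which is minimax in Gaussian regression (Gao et al., 2020). In that theorem $K_0$ is replaced by the size $K_{f_0}$ of the smallest k-d tree representing $f_0$, and the gap is attributed to $K_0$ being unknown. The gap can be large: a single jump between the first two design points already gives $K_{f_0}\asymp n$.

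Allowing arbitrary trees does not close it. A partition into $K_0$ boxes in dimension $d\ge2$ can be refined by a tree with $O(K_0^{(d+1)/3})$ leaves, and the exponent $4/3$ for $d=3$ is optimal (Hershberger et al., 2005). Chatterjee and Goswami (2021) use such refinements to bound the risk of a single optimal tree. They attain the benchmark in general by searching over all rectangular partitions. One tree per box would also do, but that requires $T\ge K_0$. To our knowledge, the behaviour of sums of a few trees on these functions has not been determined.

We make three contributions. Firstly, we replace $K_{f_0}$ by $K_0^{1+O(T^{-1/(d-2)})}$, and by a constant multiple of $K_0$ once $T\ge(\log K_0)^{d-2}$. The prior need not know $K_0$, the partition, or which covariates are relevant.

Secondly, we show that $T$ must grow. For every fixed $T$ and $d\ge3$, the posterior misses the minimax rate by a power of $K_0$, even with uniform covariates. In dimension three our two bounds on this power agree up to a factor of order $\log^2(2T)$. The underlying approximation bound permits arbitrary split points and arbitrary cancellation between trees.

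Finally, the upper bound needs none of the following conditions of Saha (2023): regularity of the design, a limit on the number of covariates, a growth condition on the likelihood, and a tail condition on the step heights. It covers the original splitting probabilities and the Poisson log link, for which that paper left near-minimax concentration open.

Several ideas are borrowed. Grouping boxes by a common stabbing point is a classical geometric device; see Pach and Tardos (2000). Our hard partitions use the secret sharing scheme of Shamir (1979) and the unpredictable paths of Benjamini et al. (1998), in a multiscale form due to Häggström and Mossel (1998). They are related in spirit to separations between partitions and decision trees in query complexity (Göös et al., 2018). Heo and Jeong (2026) obtain a posterior lower bound, for rotated functions, by combining an approximation bound with control of the number of leaves, and we use the same last step. Baraud and Chen (2024) use combinatorial dimension to handle unbounded parameters in exponential families, as our tests do.

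Section 2 describes the model, and Section 3 gives a general concentration inequality. Section 4 contains the main results and Section 5 their implications. Section 6 lists what remains open. All proofs are in the supplementary material.

### 1.1 Notations

We write $[M]=\{1,\dots,M\}$, $|\cdot|$ for the maximum norm, and $\operatorname{vol}$ for Lebesgue measure. For a vector of nonnegative integers, $\|s\|$ is the sum of its entries. Inequalities between vectors are coordinatewise. A *box* is a product of half-open intervals $[a,b)$.

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the response family, the fixed constants of the prior, the bound $B$ and the dimension $d$ introduced below. They never depend on $n,q,T,K_0$, the design or $f_0$. Throughout, $n\ge3$ and $1\le T\le n$.

## 2 The Generalized BART Prior

Given covariates $X_1,\dots,X_n\in[0,1)^q$, the responses $Y_i$ are independent with densities $P_{f_0(X_i)}$, where
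$$
P_\theta(y)=\exp\{\eta(\theta)^\top S(y)-A(\eta(\theta))\},\qquad \theta\in\mathbb R^D,
$$
with respect to a fixed measure. We suppose that $|f_0|\le B$ for a constant $B>0$.

**Assumption 1.** The exponential family is minimal, and $\eta$ maps $\mathbb R^D$ into the interior of its natural parameter space. Either $\eta$ is the identity, or $D=1$ and $\eta$ has a continuous derivative that never vanishes.

A *tree* partitions $[0,1)^q$ by recursive splits $\{x_j<z\}$ and assigns a step height in $\mathbb R^D$ to each leaf. A *forest* $f$ is a sum of $T$ trees. We write $K(f)$ for its total number of leaves. Under the prior $\Pi$, the $T$ trees are independent and identically distributed.

### 2.1 Prior on partitions

A tree partition $\mathcal T$ is *valid* if every split is at a value observed in the current cell and leaves observations on both sides. Let $\pi$ be a prior on valid partitions, and let $\psi(\lambda)$ be the supremum over designs of $\log E_\pi e^{\lambda K(\mathcal T)}$. We require constants $a_0\ge2$ and $\lambda_0>0$ such that
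$$
\pi(\mathcal T)\ge (nq)^{-a_0K(\mathcal T)}\quad\text{for every valid }\mathcal T, \tag{P1}
$$
$$
\psi(\lambda_0)\le a_0. \tag{P2}
$$
Lemma A.1 verifies both conditions for the two standard priors.

* In the **original BART prior**, a node of depth $j$ that can be split is split with probability $\alpha(1+j)^{-\alpha'}$, where $0<\alpha<1$ and $\alpha'>0$. The variable and then the split point are uniform among those available.
* In the **Denison prior**, the number of leaves has a fixed Poisson law conditioned on the attainable values. The partition is uniform among valid trees of that size.

### 2.2 Prior on step heights

The step heights are independent, with a fixed density that is bounded away from zero on compact sets. Gaussian, Laplace and Cauchy densities all qualify.

## 3 Posterior Concentration

We treat two settings together. In a *fixed design*, the covariates are arbitrary and $\mu$ is their empirical distribution. In a *random design*, they are drawn independently from an arbitrary distribution $\mu$. Put
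$$
H^2(\theta,\theta')=\int\big(\sqrt{P_\theta}-\sqrt{P_{\theta'}}\big)^2,\qquad
H_n^2(f,f_0)=\int H^2(f(x),f_0(x))\,d\mu(x).
$$
In a random design this is an out-of-sample loss. Write $\Pi_n$ for the posterior. The conditions of Section 2 are in force in all statements about $\Pi_n$.

**Theorem 3.1.** *Let $g$ be any forest whose step heights and values are bounded by $B$. Let $\Gamma$ and $\lambda>0$ satisfy*
$$
\Gamma\ge n\int|f_0-g|^2d\mu+K(g)\log(nq),\qquad T\psi(\lambda)\le a_0\Gamma.
$$
*Then*
$$
E_{f_0}\Pi_n\left(K(f)>\frac{C\Gamma}{\lambda}\ \text{ or }\ H_n^2(f,f_0)>\frac{C\Gamma}{n}\Big(1+\frac{\log(nq)}{\lambda}\Big)\right)\le Ce^{-\Gamma}.
$$

The choice $\lambda=\lambda_0$ is always allowed, because $\Gamma\ge K(g)\ge T$. Taking $g$ to be a k-d tree plus $T-1$ zero trees gives a rate in terms of $K_{f_0}$. The next section makes use of all $T$ trees.

## 4 Main Results

Let $\mathcal S(K_0,d)$ be the class of functions bounded by $B$ that are constant on the cells of some partition of $[0,1)^q$ into at most $K_0$ boxes, where the partition involves at most $d\le q$ coordinates. The partition is otherwise arbitrary.

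### 4.1 Upper Bounds for Step Functions

For $d\le2$ put $\overline\kappa=0$. For $d\ge3$, let $r$ be the largest integer with $(2r-1)^{d-2}\le T$, and put
$$
\overline\kappa=\frac{d-2}{r}\le 3(d-2)\,T^{-1/(d-2)}.
$$

**Theorem 4.1.** *Let $\Gamma_n=(T+K_0^{1+\overline\kappa})\log(nq)$. Let $\lambda=\lambda_0$, or let $\lambda>0$ be any other number with $T\psi(\lambda)\le a_0\Gamma_n$. For every fixed or random design,*
$$
\sup_{f_0\in\mathcal S(K_0,d)}E_{f_0}\Pi_n\big(H_n(f,f_0)>C\varepsilon_n\big)\le\frac Cn,
\qquad
\varepsilon_n^2=\frac{\Gamma_n}{n}\Big(1+\frac{\log(nq)}{\lambda}\Big).
$$
*If $d\le2$ or $T\ge(\log K_0)^{d-2}$, then $\Gamma_n\lesssim(T+K_0)\log(nq)$.*

For example, in dimension three the customary $T=200$ gives complexity $K_0^{1.01}$, compared with $K_0^{4/3}$ for a single tree.

### 4.2 Lower Bounds for Step Functions

For $d\ge3$ and a sufficiently small constant $c_d>0$, define
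$$
\underline\kappa=
\begin{cases}
c_d\big/\big(T\log^2(2T)\big),&d=3,\\[2pt]
c_d\,T^{-1/(\lfloor d/2\rfloor-1)},&d\ge4.
\end{cases}
$$
The first result concerns approximation alone. It applies to every method whose output is a sum of $T$ trees.

**Theorem 4.2.** *Let $d\ge3$. There is a constant $C_d$ with the following property. If $K_0^{\underline\kappa}\ge(2T)^{C_d}$, then there is a function $f^*$ with values in $\{-1,0,1\}$, constant on the cells of a partition into at most $K_0$ boxes involving at most $d$ coordinates, such that every real-valued sum $g$ of $T$ trees satisfies*
$$
K(g)\le(2T)^{-C_d}K_0^{1+\underline\kappa}
\quad\Longrightarrow\quad
\operatorname{vol}\{|g-f^*|\ge1\}\ge(2T)^{-C_d}.
$$

**Theorem 4.3.** *Let $d\ge3$, and let the covariates be independent and uniform on $[0,1)^q$. There is a constant $C$ such that, whenever*
$$
K_0^{\underline\kappa}\ge(2T)^C,\qquad T\log(nq)\le K_0,\qquad K_0^{1+\underline\kappa}\le n,
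$$
*some $f_0\in\mathcal S(K_0,d)$ satisfies*
$$
E_{f_0}\Pi_n\left(H_n^2(f,f_0)\le(2T)^{-C}\,\frac{K_0^{1+\underline\kappa}}{n}\right)\le\frac Cn.
$$

In particular, take $T$ fixed and $K_0=\lfloor n^{1/(1+\underline\kappa)}\rfloor$. The posterior then stays a constant distance from a suitable sequence of truths, although the benchmark tends to zero polynomially fast.

### 4.3 The Number of Trees

Fix $0<a\le1/2$. Let $K_0=\lfloor n^a\rfloor$, $d\le q\le n$ and $T=T_n\le K_0$, with uniform covariates. Assouad's lemma on $K_0$ equal slabs shows that no estimator has worst-case squared error of smaller order than $K_0/n$. Call G-BART *near-minimax* if, for some $C$,
$$
\sup_{f_0\in\mathcal S(K_0,d)}E_{f_0}\Pi_n\big(H_n^2(f,f_0)>K_0(\log n)^C/n\big)\to0.
$$

**Corollary 4.4.** *With $L_n=\log n/\log\log n$, the following conditions govern whether G-BART is near-minimax.*

| Dimension | Sufficient | Necessary |
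|---|---|---|
| $d\le2$ | $T\ge1$ | none |
| $d=3$ | $T\gtrsim L_n$ | $T\gtrsim L_n/(\log\log n)^2$ |
| $d\ge4$ | $T\gtrsim L_n^{d-2}$ | $T\gtrsim L_n^{\lfloor d/2\rfloor-1}$ |

**Remark.** One can enlarge the class to functions that are constant on $K_0$ disjoint boxes and zero elsewhere. Theorem 4.1 remains true. For $d=3$, Theorems 4.2 and 4.3 then hold with $\underline\kappa=c/T$ (Section C.4), so the exponent for this class has exact order $1/T$.

## 5 Implications

Take $T=\lceil\log n\rceil^{d-2}$, or $T=1$ if $d\le2$. Theorem 4.1 and Lemma A.1 give the following rates simultaneously for all $K_0\le n$.

| Tree prior | Choice of $\lambda$ | Squared rate |
|---|---|---|
| Original BART prior, fixed $\alpha$ | $\lambda_0$ | $(T+K_0)\log^2(nq)/n$ |
| Original BART prior, $\alpha=1/(8nq)$ | $\log(nq)$ | $(T+K_0)\log(nq)/n$ |
| Denison prior, if $K_0\ge(nq)^c$ | $\log(\Gamma_n/T)$ | $K_0\log(nq)/n$ |

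If $q$ is at most polynomial in $n$ and $n^c\le K_0\le n^{1-c}$, the last two rows equal the benchmark up to a constant.

**Continuous regression.** A multivariate Gaussian response with known covariance satisfies Assumption 1. So do Gamma and inverse Gaussian responses with known shape and a log link.

**Classification.** Multinomial logistic regression with a reference class has $\eta$ equal to the identity. The binary probit, cauchit and complementary log-log links fall under the case $D=1$.

**Count regression.** The Poisson log and softplus links both satisfy Assumption 1. They therefore obey the same upper and lower bounds.

## 6 Discussion

On step functions, the polynomial gap between G-BART and the minimax rate is controlled by the number of trees. It disappears with polylogarithmically many trees even though $K_0$ is unknown, and it persists for every fixed number of trees when $d\ge3$.

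Two gaps remain. In dimension three the bounds on the exponent differ by a factor $\log^2(2T)$. For $d\ge4$, the required power of $\log n$ is only located between $\lfloor d/2\rfloor-1$ and $d-2$. The lower bounds are asymptotic, and their constants are too small to say much about $T=200$ at practical sample sizes.

We keep $B$ fixed, whereas Saha (2023) lets it grow like $\sqrt{\log n}$. We treat the original branching prior and not its geometrically decaying modification. For fixed $\alpha$, our squared rate has one more logarithm than the benchmark, and we do not know whether it is needed.

# SUPPLEMENTARY MATERIALS

## A Preliminary Results with Proof

We use three elementary facts.

* **(F1)** Any tree can be made valid without adding leaves or changing its values at the design points. Delete the splits with an empty side, and move every other split to the smallest observed value on its right.
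* **(F2)** There are at most $(nq+2)^{2k}$ sequences of valid partitions with at most $k$ leaves in total. To see this, list the nodes in preorder and pad the list with blanks.
* **(F3)** A list of $m$ affine functions on $\mathbb R^k$ has at most $\sum_{i\le k}2^i\binom mi\le(2m+1)^k$ sign patterns in $\{-,0,+\}^m$.

**Lemma A.1.** *Both priors of Section 2.1 satisfy (P1) and (P2). So does the original prior with $\alpha=1/(8nq)$, for which $\psi(\log(nq))\le2\log(nq)$. For the Denison prior, $\psi(\lambda)\le a_0e^\lambda$ for all $\lambda>0$.*

*Proof.* Under the original prior, an internal node contributes a factor of at least $\alpha n^{-\alpha'}/(nq)$ to $\pi(\mathcal T)$, and a leaf contributes at least $1-\alpha$. This gives (P1).

A Galton–Watson tree with splitting probability $u$ has $k$ leaves with probability at most $\{4u(1-u)\}^{k-1}$, by the Catalan bound. Beyond a fixed depth, our splitting probabilities are below $1/4$. The number of leaves is thus stochastically dominated by a sum of boundedly many independent leaf counts with $u=1/4$, which gives (P2). If $\alpha=1/(8nq)$, domination with $u=\alpha$ gives $E_\pi(nq)^{K}\le2nq$.

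For the Denison prior with Poisson parameter $\nu$, (P1) follows from (F2) and $k!\le n^k$. Moreover, $E_\pi e^{\lambda K}\le\nu^{-1}\exp(\nu e^\lambda)$. ∎

Let $\Theta=[-B-1,B+1]^D$. For $u\in\mathbb R^D$ put $\bar u=u/\max(1,|u|)$.

**Lemma A.2.** *There is $\rho\in(0,1]$ such that the following hold for all $|\theta_0|\le B$.*

1. *$E_{\theta_0}(P_{\theta_0}/P_\theta)^\rho\le\exp(C|\theta-\theta_0|^2)$ for $\theta\in\Theta$.*
2. *$H^2(\theta_0+u,\theta_0)\asymp|\bar u|^2$ for all $u\in\mathbb R^D$.*
3. *$\int\sqrt{P_{\theta_0}}\,\sup_{\theta\in\Theta}|\nabla_\theta\sqrt{P_\theta}|\le C$.*
4. *$E_{\theta_0+u}(P_{\theta_0}/P_{\theta_0+\bar u})^{1/2}\le1$ for all $u\in\mathbb R^D$.*

*Proof.* The map $\eta$ is bi-Lipschitz on $\Theta$, and $\eta(\Theta)$ is a compact rectangle. On a neighbourhood of this rectangle, the eigenvalues of $\nabla^2A$ are bounded above and away from zero. Write $\eta_0=\eta(\theta_0)$ and $e=\eta(\theta)-\eta_0$.

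The logarithm of the expectation in (1) is
$$
A(\eta_0-\rho e)-A(\eta_0)+\rho\{A(\eta_0+e)-A(\eta_0)\}.
$$
For small $\rho$ all arguments lie in that neighbourhood. The linear terms cancel, which proves (1).

For (2), we have
$$
\log\{1-H^2(\theta,\theta_0)/2\}=A(\eta_0+e/2)-\{A(\eta_0)+A(\eta_0+e)\}/2.
$$
Taylor's theorem gives (2) when $|u|\le1$. By convexity, the right side is nonincreasing as $e$ moves outward along a ray. Under Assumption 1,
$$
\eta(\theta_0+u)-\eta_0=z\{\eta(\theta_0+\bar u)-\eta_0\}\quad\text{for some }z\ge1. \tag{A.1}
$$
Hence $c\le H^2(\theta_0+u,\theta_0)\le2$ when $|u|>1$.

The integrand in (3) is at most $C(1+|S|)\sup_\Theta P_\theta$. This supremum is at most a constant times the sum of the densities at the vertices of $\eta(\Theta)$. Under each of them $S$ is integrable.

For (4), put $Z=\{\eta(\theta_0+\bar u)-\eta_0\}^\top S(Y)$. The ratio $(P_{\theta_0}/P_{\theta_0+\bar u})^{1/2}$ is nonincreasing in $Z$. By (A.1), $P_{\theta_0+u}/P_{\theta_0+\bar u}$ is nondecreasing in $Z$. Under $P_{\theta_0+\bar u}$, the mean of their product is therefore at most the product of their means, which is at most one. ∎

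The next lemma uses the following planar partition theorem (Paterson and Yao, 1992; Berman et al., 2002): *for any $m\ge1$ disjoint axis-parallel rectangles in the plane, there is a tree partition with $O(m)$ cells, each of which meets at most one rectangle.*

**Lemma A.3.** *Let $f_0$ be bounded by $B$, constant on each of $K_0$ disjoint boxes involving the same $d$ coordinates, and zero elsewhere. Then $f_0$ equals a forest with step heights bounded by $B$ and at most $T+CK_0^{1+\overline\kappa}$ leaves.*

*Proof.* If a cell meets only one box, at most $2d$ further splits isolate their intersection. The case $d\le2$ therefore follows from the planar theorem.

Let $d\ge3$. In each of the first $d-2$ relevant coordinates, the endpoints of the boxes determine at most $N=2K_0+1$ elementary intervals. Number them consecutively from $1$, so that each side of a box becomes a range $I\subset[N]$. Put $b=\lceil(N+1)^{1/r}\rceil\le8K_0^{1/r}$.

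Let $i\in\{0,\dots,r-1\}$ be the largest integer for which $I$ contains a multiple of $b^i$. Then $I$ contains at most $b-1$ such multiples. The blocks $[kb^i,(k+1)b^i)$ thus cut $I$ into at most $b$ pieces. Each piece contains the first element of its block, with the possible exception of the leftmost piece. An exceptional piece contains the last element of its block, and occurs only if $i\ge1$. Give the pieces the types $(i,\text{first})$ and $(i,\text{last})$ accordingly. There are $2r-1$ types.

Doing this in all $d-2$ coordinates gives at most $K_0b^{d-2}$ disjoint boxes, with at most $(2r-1)^{d-2}\le T$ type vectors. We use one tree for each type vector.

For a fixed type vector, the products of blocks form a grid of columns, and each piece lies in one column. Whenever a cell contains two occupied columns, separate them by a grid hyperplane. This cuts no column and produces one cell per occupied column.

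The pieces within a column have a common point in their projections on the first $d-2$ coordinates. Since they are disjoint, their projections on the last two coordinates are disjoint. Apply the planar theorem to those projections, and then isolate the piece within each resulting cell. The tree has $O(d)$ leaves per piece. Give it the value of $f_0$ on its pieces and zero elsewhere. Unused trees are identically zero. ∎

## B Proof of the Upper Bounds

We follow the scheme of Ghosal and van der Vaart (2007), with tests that need no bound on the step heights. The design is fixed until Section B.4. Let $R(f)$ be the likelihood ratio of $f$ against $f_0$.

### B.1 Prior Concentration Condition

By (F1), we may take $g$ to be valid. Let $\mathcal N$ consist of the forests with the partitions of $g$ and with all heights within $1/(nT)$ of those of $g$. Condition (P1) and the lower bound on the height density give $\Pi(\mathcal N)\ge e^{-C\Gamma}$.

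For $f\in\mathcal N$, all $f(X_i)$ lie in $\Theta$, and $\sum_i|f(X_i)-f_0(X_i)|^2\le4\Gamma$. Jensen's inequality and Lemma A.2(1) yield
$$
E_{f_0}\Big(\int R\,d\Pi(\cdot\mid\mathcal N)\Big)^{-\rho}\le e^{C\Gamma}.
$$
By Markov's inequality, there is a constant $C_1$ such that
$$
\mathbb P_{f_0}\Big(\int R\,d\Pi<e^{-C_1\Gamma}\Big)\le e^{-\Gamma}. \tag{B.1}
$$

### B.2 Prior Decay Rate Condition

Put $k=\lfloor(C_1+a_0+1)\Gamma/\lambda\rfloor$. Independence of the trees gives
$$
\Pi(K(f)>k)\le e^{T\psi(\lambda)-\lambda(k+1)}\le e^{-(C_1+1)\Gamma}. \tag{B.2}
$$

### B.3 Entropy Condition and Tests

For a valid forest with at most $k$ leaves, put $u_i=f(X_i)-f_0(X_i)$. Group these forests into classes according to their partitions and the signs of
$$
u_{ij}-z,\qquad u_{ij}-zu_{ij'}\qquad\big(i\in[n],\ \ j,j'\in[D],\ \ z\in n^{-1}\mathbb Z\cap[-1,1]\big).
$$
For fixed partitions, these are affine functions of at most $Dk$ real parameters. By (F2) and (F3), there are at most $e^{Ck\log(nq)}$ classes.

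Within a class, each $\bar u_i$ varies by at most $1/n$. Indeed, the signs determine whether $|u_i|\le1$, and in that case they locate every entry to within $1/n$. Otherwise they identify an entry $u_{ij'}$ of largest modulus and its sign, and they locate every ratio $u_{ij}/u_{ij'}$ to within $1/n$.

Fix $t>0$. Consider a class containing a forest with $\sum_i|\bar u_i|^2\ge t$, and denote the vectors $\bar u_i$ of that forest by $v_i$. With $\theta_i=f_0(X_i)$, define
$$
G=\prod_{i=1}^n\ \sup_{|w|\le1,\ |w-v_i|\le1/n}\Big(\frac{P_{\theta_i+w}(Y_i)}{P_{\theta_i}(Y_i)}\Big)^{1/2}.
$$
By Lemma A.2(2) and (3), the $i$th factor has mean at most $1-c|v_i|^2+C/n$ under $f_0$. Hence $E_{f_0}G\le e^{C-ct}$. For any $f$ in the class, its own $\bar u_i$ is an admissible $w$, so Lemma A.2(4) gives $E_fG^{-1}\le1$.

Let $\phi$ be the test that rejects if $G\ge e^{-ct/2}$ for some such class. Markov's inequality gives
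$$
E_{f_0}\phi\le e^{Ck\log(nq)+C-ct/2},\qquad E_f(1-\phi)\le e^{-ct/2},
$$
the latter for every valid $f$ with $K(f)\le k$ and $\sum_i|\bar u_i|^2\ge t$.

Take $t=C_2\{\Gamma+k\log(nq)\}$ with $C_2$ large. By (B.1), (B.2) and Fubini's theorem,
$$
E_{f_0}\Pi_n\Big(K(f)>k\text{ or }\sum_i|\bar u_i|^2\ge t\Big)
\le e^{-\Gamma}+E_{f_0}\phi+e^{C_1\Gamma}\big\{\Pi(K(f)>k)+e^{-ct/2}\big\}\le Ce^{-\Gamma}. \tag{B.3}
$$
Lemma A.2(2) now proves Theorem 3.1 for a fixed design.

### B.4 Random Design

The variables $Z_i=|f_0(X_i)-g(X_i)|^2/(4B^2)$ lie in $[0,1]$, so $Ee^{\sum Z_i}\le e^{2\sum EZ_i}$. Thus $\sum_iZ_i\le C\Gamma$ except with probability $e^{-\Gamma}$. On that event (B.3) applies conditionally on the design, with $\Gamma$ replaced by a constant multiple.

It remains to compare the empirical and population losses. We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). If a class of sets has at most $N$ traces on any $2n$ points, and $\mu_n$ is the empirical distribution, then
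$$
\mathbb P\Big(\sup_U\frac{\mu(U)-\mu_n(U)}{\sqrt{\mu(U)}}>\epsilon\Big)\le4Ne^{-n\epsilon^2/4}.
$$
Apply this to the sets $U=\{|f-f_0|>z\}$ with $K(f)\le k$ and $0\le z\le1$. By (F1)–(F3), $\log N\le Ck\log(nq)$. Except with probability $e^{-\Gamma}$, all these sets therefore satisfy
$$
\mu(U)\le2\mu_n(U)+C\{\Gamma+k\log(nq)\}/n.
$$
Integrate against $2z\,dz$ over $[0,1]$. This bounds $\int\min(1,|f-f_0|^2)\,d\mu$ by twice its empirical version plus the same remainder. Lemma A.2(2) completes the proof of Theorem 3.1. ∎

### B.5 Proof of Theorem 4.1

Apply Theorem 3.1 with $g=f_0$, represented as in Lemma A.3, and $\Gamma=C\Gamma_n\ge\log n$. If $d\ge3$ and $T\ge(\log K_0)^{d-2}$, then $K_0^{\overline\kappa}\le e^{3(d-2)}$. ∎

## C Proof of the Lower Bounds

We regard a tree as an algorithm that reads the digits of each coordinate in order. Section C.1 shows that a small, accurate forest must often contain a tree that reads exactly the digits defining the true box. Sections C.2 and C.3 construct partitions on which any one tree rarely does so.

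### C.1 Reduction to a Single Tree

Let $x$ be uniform on $[0,1)^d$, let $p\ge2$ be an integer, and let $b$ be a positive multiple of $p$. Write the $l$th base-$b$ digit of $x_j$ as
$$
p\,\zeta_{j,l}+\xi_{j,l},\qquad 0\le\xi_{j,l}<p.
$$
All the $\zeta_{j,l}$ and $\xi_{j,l}$ are independent and uniform. Call $\xi_{j,1},\xi_{j,2},\dots$ the *symbols of row $j$*.

Let $I_{j,l}(x)$ be the interval containing $x_j$ in the grid of mesh $pb^{-l}$. These intervals decrease with $l$. The interval $I_{j,l}(x)$ is determined by $\zeta$ and the first $l-1$ symbols of row $j$.

Given $\zeta$, a tree can be evaluated as follows. Suppose that $v_j$ symbols of row $j$ have been read and that the next split is $\{x_j<z\}$. While $z$ lies in the interior of $I_{j,v_j+1}(x)$, read the next symbol of row $j$. When this stops, the side of the split containing $x$ is known.

This procedure terminates almost surely. Its position $(v_1,\dots,v_d)$ moves by unit steps. Each decision depends only on $\zeta$ and the symbols already read, so the unread symbols remain independent and uniform given the history.

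Let $v(x)$ be the final position. For $l\ge1$,
$$
v_j(x)\ge l\iff I_{j,l}(x)\text{ is not contained in the $j$th side of the leaf of }x. \tag{C.1}
$$
Indeed, both statements say that some split in coordinate $j$ on the path of $x$ lies in the interior of $I_{j,l}(x)$.

A *tile of shape* $s\ge(1,\dots,1)$ is a cell of the grid with mesh $b^{-s_j}$ in coordinate $j$. Consider a family of disjoint tiles whose shapes all satisfy $\|s\|=\sigma$. Let $E$ be their union, and let $s(x)$ be the shape of the tile containing $x\in E$. Call the family **$\gamma$-hidden** if every tree satisfies
$$
\operatorname{vol}\{x\in E:v(x)=s(x)\}\le\gamma\operatorname{vol}(E).
$$
Halve each tile in every coordinate. Let $f^*$ take the values $\pm1$ in a checkerboard pattern on the $2^d$ parts of each tile, and let $f^*=0$ outside $E$.

**Lemma C.1.** *If the family is $\gamma$-hidden, then every real-valued sum $g$ of $T$ trees satisfies*
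$$
\operatorname{vol}\{|g-f^*|\ge1\}\ge(2^{-d}-T\gamma)\operatorname{vol}(E)-K(g)\{2p(\sigma+1)\}^d\,b^{-\sigma-1}.
$$

*Proof.* Partition a tile of shape $s$ into the sets
$$
O=\prod_{j=1}^d\{x_j,\ x_j+b^{-s_j}/2\},
$$
where $x$ ranges over its lowest part. Suppose that $|g-f^*|<1$ throughout $O$. Then $\sum_Of^*g>0$, so some leaf $\Omega=\prod_j\Omega_j$ of some tree has $\sum_Of^*1_\Omega\ne0$. Up to sign, this sum equals
$$
\prod_{j=1}^d\big\{1_{\Omega_j}(x_j)-1_{\Omega_j}(x_j+b^{-s_j}/2)\big\}.
$$
Thus $\Omega$ contains a point $x'\in O$, and no $\Omega_j$ contains the $j$th side of the tile. That side lies in $I_{j,s_j}(x')$. By (C.1), this tree has $v(x')\ge s$.

Consequently, every $O$ meets at least one of the following sets:

1. the set $\{|g-f^*|\ge1\}$;
2. the set of $x\in E$ at which some tree has $v(x)=s(x)$;
3. the set of $x$ at which some tree has $v(x)\ge u$ for some $u\ge(1,\dots,1)$ with $\|u\|=\sigma+1$.

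Their union therefore has volume at least $2^{-d}\operatorname{vol}(E)$. The second set has volume at most $T\gamma\operatorname{vol}(E)$.

For $x$ in the third set, (C.1) shows that $\prod_jI_{j,u_j}(x)$ contains a corner of a leaf in its interior. There are at most $2^dK(g)$ corners and $(\sigma+1)^d$ vectors $u$. Each pair determines at most one such cell, of volume $p^db^{-\sigma-1}$. Subtracting the two bounds proves the lemma. ∎

### C.2 A Hidden Family in Dimension Three

**Lemma C.2.** *Let $M=2^L$ with $L\ge1$, and put $p=2M^2$ and $\sigma=2M+1$. For every positive multiple $b$ of $p$, there is a $(16L^2/M)$-hidden family in $[0,1)^3$ with $\operatorname{vol}(E)\ge M/(2p)$. Its function $f^*$ is constant on the cells of a partition into $8b^\sigma$ boxes.*

*Proof.* **An unpredictable path.** For $k\in[M-1]$, let $2^{i(k)}$ be the largest power of two dividing $k$. Define
$$
V_t=\frac1{Lp}\sum_{k:\ k\le t<k+2^{i(k)}}\xi_{1,k}\quad(t\in[M-1]),\qquad
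Z_t=\sum_{t'<t}V_{t'}\quad(t\in[M]).
$$
Each of the $L$ possible values of $i(k)$ contributes at most one term to $V_t$, so $0\le V_t<1$. Put
$$
w(t)=\big(M-\lfloor Z_t\rfloor,\ M-t+1+\lfloor Z_t\rfloor\big)\in[M]^2.
$$
At each step exactly one entry of $w(t)$ decreases by one, and $t+\|w(t)\|=\sigma$. The point $w(t)$ depends only on $\xi_{1,1},\dots,\xi_{1,t-1}$.

We claim that, for $0\le l\le t$ and every $u$,
$$
\mathbb P\big(w(t)=u\mid\xi_{1,1},\dots,\xi_{1,l}\big)\le\omega(t-l),\qquad
\omega(\Delta)=\begin{cases}1,&\Delta\le2,\\ 7L/\Delta,&\Delta\ge3.\end{cases} \tag{C.2}
$$
Suppose that $\Delta=t-l\ge3$, and choose $i$ with $3\cdot2^i\le\Delta<6\cdot2^i$. The interval $(l,l+2^{i+1}]$ contains an odd multiple $k$ of $2^i$, and $k+2^i\le t$. The coefficient of $\xi_{1,k}$ in $Z_t$ is therefore $2^i/(Lp)$. Given all other symbols, any prescribed value of $\lfloor Z_t\rfloor$ has probability at most $L2^{-i}+1/p\le7L/\Delta$. This proves (C.2). It follows that
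$$
\sum_{\Delta=0}^M\omega(\Delta)\le3+7L\log M\le8L^2. \tag{C.3}
$$

**The partition.** Call $u\in[M]^2$ *marked* if $\xi_{2,u_1}=\xi_{3,u_2}$. Let $\tau(x)$ be the largest $t\in[M]$ for which some $u\le w(t)$ is marked, and let $\tau(x)=1$ if there is none. Since $w$ decreases, $\tau=t$ holds exactly when both of the following hold:

* $t=1$, or some $u\le w(t)$ is marked;
* $t=M$, or no $u\le w(t+1)$ is marked.

These conditions involve only the first $t$ symbols of row 1, the first $w_1(t)$ of row 2, and the first $w_2(t)$ of row 3. Hence $\tau$ and $w(\tau)$ are constant on the tile of shape $(\tau(x),w(\tau(x)))$ containing $x$. These tiles partition the cube. Each has volume $b^{-\sigma}$, so there are $b^\sigma$ of them.

Let $E_t$ be the event that $w(t)$ is marked and no other $u\le w(t)$ is marked. Then $E_t\subset\{\tau=t\}$, and $E_t$ is a union of tiles of the partition. Our family consists of the tiles in $E=\bigcup_tE_t$. Halving every tile of the partition in each coordinate gives $8b^\sigma$ boxes on which $f^*$ is constant.

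Condition on row 1. The marks at two distinct positions are independent, and each has probability $1/p$. Hence $\operatorname{vol}(E_t)\ge p^{-1}(1-M^2/p)=1/(2p)$, and $\operatorname{vol}(E)\ge M/(2p)$.

**The family is hidden.** Fix a tree and condition on $\zeta$. For $t\in[M]$, consider the moment, if there is one, at which the procedure is about to read a symbol that raises $v_2+v_3$ to $\sigma-t$. Let $l_t$ be the value of $v_1$ at that moment, and let $u_t$ be the value of $(v_2,v_3)$ after that read. Both are determined by the history before the read.

If $x\in E_t$ and $v(x)=(t,w(t))$, then this moment occurs, $l_t\le t$, $u_t=w(t)$, and $u_t$ is marked. The symbol about to be read is one of the two that define this mark. Given the history, it is uniform and independent of row 1. By (C.2), the conditional probability that $u_t=w(t)$ and $u_t$ is marked is at most $\omega(t-l_t)/p$. Therefore
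$$
\operatorname{vol}\{x\in E:v(x)=s(x)\}\le\frac1p\,\mathbb E\sum_t\omega(t-l_t),
$$
where the sum is over those $t$ whose moment occurs with $l_t\le t$.

A larger $t$ corresponds to an earlier moment, so $l_t$ is nonincreasing in $t$. The numbers $t-l_t$ in the sum are thus distinct elements of $\{0,\dots,M\}$. By (C.3), the right side is at most $8L^2/p\le(16L^2/M)\operatorname{vol}(E)$. ∎

### C.3 A Hidden Family in Higher Dimensions

**Lemma C.3.** *Let $m\ge2$, $M\ge1$ and $\sigma=(2m-1)M+1$. Let $p$ be a prime between $2(4M)^m$ and $4(4M)^m$. For every positive multiple $b$ of $p$, there is a $(2m4^mM^{1-m})$-hidden family in $[0,1)^{2m}$ with $\operatorname{vol}(E)\ge M^{2m-1}p^{-m}/2$. Its function $f^*$ is constant on the cells of a partition into at most $2^{2m+1}b^\sigma$ boxes.*

*Proof.* **The partition.** For $J\subset[2m-1]$ and $u\in[M]^J$, call $(J,u)$ *marked* if the points $(j,\xi_{j,u_j})$, $j\in J$, lie on the graph of a polynomial over $\mathbb F_p$ of degree at most $m-2$. For $s\in[M]^{2m-1}$, let $E_s$ be the event that

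* $([2m-1],s)$ is marked, and
* no pair $(J,u)$ with $|J|=m$, $u\le s_J$ and $u\ne s_J$ is marked.

These events are disjoint. Let $s\ne s'$. By symmetry, suppose that $s_j<s'_j$ holds for at least as many indices as $s_j>s'_j$. Then there is a set $J$ of size $m$ with $s_J\le s'_J$ and $s_J\ne s'_J$. On $E_s$ the pair $(J,s_J)$ is marked, which excludes $E_{s'}$.

The first condition defining $E_s$ has probability $p^{-m}$. Given that condition, each forbidden mark has probability $1/p$, because it involves a symbol other than the $\xi_{j,s_j}$. There are at most $(4M)^m\le p/2$ forbidden marks. Thus $\operatorname{vol}(E_s)\ge p^{-m}/2$.

Divide $E_s$ into tiles of shape $(s,\sigma-\|s\|)$, and let $E=\bigcup_sE_s$. There are at most $b^\sigma$ tiles in total. The complement of $E$ depends only on the first $M$ digits of the first $2m-1$ coordinates, so it is a disjoint union of at most $b^{\sigma-1}$ boxes. This gives the stated partition.

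**The family is hidden.** Fix a tree and condition on $\zeta$. Let $F_s$ be the event that, at some moment, all of the following hold:

* $v_j\le s_j$ for every $j\in[2m-1]$;
* exactly $m-1$ of the symbols $\xi_{j,s_j}$, $j\in[2m-1]$, have been read;
* another of them is about to be read.

If the final position is $(s,\sigma-\|s\|)$, then $F_s$ occurs. At that moment, the $m-1$ symbols already read determine the polynomial. The remaining $m$ symbols agree with it with probability $p^{-m}$. Hence $\mathbb P(E_s\cap F_s)\le p^{-m}\,\mathbb P(F_s)$.

On $F_s$, the position after the next read agrees with $s$ on some set $J\subset[2m-1]$ of size $m$. For each of the at most $4^m$ such sets, the projection of the monotone path of positions visits at most $mM$ points of $[M]^J$. Each point extends to $M^{m-1}$ vectors $s$. Thus $\sum_s1_{F_s}\le m4^mM^m$, and
$$
\operatorname{vol}\{x\in E:v(x)=s(x)\}\le m4^mM^mp^{-m}\le2m4^mM^{1-m}\operatorname{vol}(E).\qquad∎
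$$

### C.4 Proof of Theorem 4.2

If $d=3$, use Lemma C.2 and put $d'=3$. If $d\ge4$, use Lemma C.3 with $m=\lfloor d/2\rfloor$ and put $d'=2m$. Choose the smallest admissible $M$ for which $T\gamma\le2^{-d'-1}$. In the two cases,
$$
\sigma\lesssim T\log^2(2T)\qquad\text{and}\qquad\sigma\lesssim T^{1/(m-1)},
$$
respectively. Hence $\underline\kappa\le1/\sigma$ if $c_d$ is small. The numbers $p$, $\sigma$ and $1/\operatorname{vol}(E)$ are bounded by a power of $2T$ that depends only on $d$.

Let $b$ be the largest multiple of $p$ with $2^{d'+1}b^\sigma\le K_0$. For large $C_d$, the hypothesis $K_0^{\underline\kappa}\ge(2T)^{C_d}$ ensures that $b\ge p\sigma$. Then
$$
K_0<2^{d'+1}(b+p)^\sigma\le e\,2^{d'+1}b^\sigma,
\qquad\text{so}\qquad b^{\sigma+1}\gtrsim K_0^{1+\underline\kappa}.
$$
The function $f^*$ is constant on the cells of a partition into at most $K_0$ boxes. By Lemma C.1,
$$
\operatorname{vol}\{|g-f^*|\ge1\}\ge2^{-d'-2}\operatorname{vol}(E)
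$$
whenever $K(g)\le2^{-d'-2}\operatorname{vol}(E)\{2p(\sigma+1)\}^{-d'}b^{\sigma+1}$. For large $C_d$, this proves the theorem when $q=d'$.

If $q>d'$, fix the remaining coordinates. The restriction of $g$ is a sum of $T$ trees with no more leaves, so Fubini's theorem completes the proof. ∎

*Proof of the Remark in Section 4.3.* Lemma A.3 already covers the larger class. For the lower bound, take $m=2$ in Lemma C.3 and omit the fourth coordinate. Keep only the shapes $s\in[M]^3$ with the most frequent value of $\|s\|$, and call that value $\sigma\le3M$. There are at least $M^2/3$ such shapes. Each is determined by any two of its entries, so $\sum_s1_{F_s}\le6M$ and the family is $(36/M)$-hidden. The function $f^*$ is constant on at most $8b^\sigma$ disjoint boxes and zero elsewhere. The preceding proof, and the one that follows, now apply with $M\asymp T$. ∎

### C.5 Proof of Theorem 4.3

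Take $f^*$ from Theorem 4.2 and put
$$
K^*=(2T)^{-C_d}K_0^{1+\underline\kappa},\qquad \Gamma=c_1K^*,\qquad \delta^2=\min(1,B^2)\frac{\Gamma}{2n},
$$
where $c_1\le1$ is a small constant. Let the first component of $f_0$ be $\delta f^*$, and let the other components be zero. Since $K^*\le n$, we have $\delta\le\min(1,B)$ and $f_0\in\mathcal S(K_0,d)$.

If the constant in the hypothesis is large enough, then $T\log(nq)\le K_0\le\Gamma/2$. Theorem 3.1 therefore applies with $\lambda=\lambda_0$ and with $g$ the zero forest, which has $T$ leaves. For small $c_1$ it gives
$$
E_{f_0}\Pi_n(K(f)>K^*)\le Ce^{-\Gamma}\le C/n.
$$
If $K(f)\le K^*$, apply Theorem 4.2 to the first component of $f/\delta$. It shows that $|f-f_0|\ge\delta$ on a set of volume at least $(2T)^{-C_d}$. By Lemma A.2(2),
$$
H_n^2(f,f_0)\ge c\,\delta^2(2T)^{-C_d}>(2T)^{-C}K_0^{1+\underline\kappa}/n
$$
for a large enough $C$. ∎

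### C.6 Proof of Corollary 4.4

Under the sufficient condition, $\overline\kappa\lesssim1/L_n$. Then $K_0^{\overline\kappa}$ is at most a power of $\log n$, and Theorem 4.1 applies.

Suppose that the necessary condition fails. Along a subsequence, $T$ is of smaller order than the stated threshold. On that subsequence $T$ is at most a fixed power of $\log n$, while $\underline\kappa L_n\to\infty$. Thus $K_0^{\underline\kappa}$ exceeds every power of $\log n$. Also $K_0^{1+\underline\kappa}\le K_0^2\le n$. The hypotheses of Theorem 4.3 eventually hold, and its conclusion rules out near-minimaxity. ∎
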